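# Protecting Parity Is Almost Free: The Guarantees of Randomized Response with the Power of a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private algorithms, such as randomized response and FRAPP, can need exponentially more data than a trusted curator. Lin and Kifer found a guarantee that these algorithms provide and differential privacy does not: they protect the parity of every group of individuals. This suggests that the extra guarantee explains the extra cost.

In this paper, we show that it does not. On i.i.d. data, every differentially private algorithm can be simulated, with polynomially many samples, by one that protects parity exactly. Whichever yes/no secret an attacker targets in each record, the output of our algorithm is a post-processing of randomized response applied to those secrets. In particular, parity functions on $d$ bits can be learned from $\mathrm{poly}(d)$ samples while protecting parity, although the true row cone of FRAPP requires $2^{\Omega(d)}$.

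Our main tool is a version of the exponential mechanism that stays nonnegative when its inputs are replaced by signed measures. We construct it from a central difference scheme and analyze it with a new stability estimate for holomorphic functions of many variables.

## 1 Introduction

A privacy definition should protect what a data curator cares about and little else, since each additional protection may reduce the value of the sanitized data. So once we know what a definition protects, we should ask what each of its protections costs.

This question matters most for local privacy, in which every record is perturbed separately [1, 21]. A trusted curator can privately select a nearly best candidate out of $m$ with $O(\log m)$ records [16]. A local protocol needs about $m$ records [7, 20]. Parity functions show a similar exponential gap [12]. Is this the price of the local model's stronger guarantees, or of its architecture?

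Lin and Kifer [15] supplied the concepts needed to make the question precise. They showed that randomized response is completely characterized by its protection of the parity of groups of bits. For records with more than two values, they enclosed the row cone of FRAPP in a *Kronecker approximation cone*, which expresses the same protection against every attacker who has narrowed each record down to two candidates. They left open how to judge the quality of this approximation, and whether protection of parity can be used to reprove a learning lower bound of Kasiviswanathan et al. [12].

We determine the statistical power of this guarantee up to polynomial factors. Our contributions are:

- An algorithm that protects parity exactly and whose output probabilities are within a factor $1\pm o(1)$ of those of the exponential mechanism (Theorem 4.5). It selects among $m$ candidates using $\mathrm{polylog}(m)$ records.
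- A general simulation. Any differentially private algorithm that uses $k$ samples from a domain $\mathcal X$ can be simulated, with parity protected, using $\mathrm{poly}(k,\log|\mathcal X|,1/\epsilon)$ samples (Theorem 5.3). For learning under pure differential privacy, the dependence on $\mathcal X$ disappears (Corollary 5.2).
- Answers to the two questions above. The Kronecker cone is exponentially more powerful than the row cone that it approximates, and its guarantee cannot yield the lower bounds of [12]. More generally, protecting secrets with $s$ values costs a factor polynomial in $s$, and a polynomial dependence is necessary (Corollary 5.5).

Our results concern sample size. The algorithms are run by a trusted curator, they take exponential time, and we have not optimized the polynomials.

Section 2 gives an overview and Section 3 discusses related work. Section 4 presents the main construction, Section 5 applies it, and Section 6 concludes. Proofs are in the appendices.

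## 2 The Bird's-Eye View

### 2.1 Basic Concepts

**The Data Curator** holds a dataset $D=(z_1,\dots,z_n)$ of records from a finite domain $\mathcal X$ and publishes the output of an algorithm $\mathfrak M$ with countable range. The *row* of an output $\omega$ is the function $f_\omega(D)=P[\mathfrak M(D)=\omega]$. Throughout, $0<\epsilon\le1$ and $\gamma=e^\epsilon$. The algorithm is $(\epsilon,\delta)$-differentially private if changing one record can raise the probability $\pi$ of any event to at most $\gamma\pi+\delta$. We omit $\delta$ when it is zero [8].

**The Attacker** is interested in one secret $b_i\in[s]=\{1,\dots,s\}$ per individual. The attacker believes that, given the secrets, the records are independent and $z_i$ has some distribution $P_{i,b_i}$. The secrets themselves may be arbitrarily correlated. For example, take any product prior on the records and let $b_i$ be the answer to any yes/no question about $z_i$.

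**Randomized Response** on $[s]$ independently replaces each $b_i$ by a report $y_i$. The report equals $b_i$ with probability $\gamma/(\gamma+s-1)$, and equals each other value with probability $1/(\gamma+s-1)$.

**The Goal** is a single algorithm that gives every such attacker no more than randomized response would.

**Definition 2.1 (Protecting algorithms).** An algorithm $\mathfrak M$ is *$(\epsilon,s)$-protecting* if, for every choice of distributions $P_{i,b}$ on $\mathcal X$, there is an algorithm $\mathcal A$ with the following property. For every $(b_1,\dots,b_n)\in[s]^n$, running $\mathfrak M$ on independent records $z_i\sim P_{i,b_i}$ gives the same output distribution as running $\mathcal A$ on the randomized responses to $b_1,\dots,b_n$. When $s=2$, we say that $\mathfrak M$ *protects parity*.

The name comes from [15]. Suppose an attacker considers the binary secrets independent and assigns probability at least $p=\gamma/(1+\gamma)$ to the likelier value of each. Then no output can reverse this attacker's opinion about which parity of a group of secrets is more likely. Lemma 4.2 shows that the case $s=2$ is exactly the condition that all rows lie in the Kronecker cone.

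### 2.2 Overview

#### 2.2.1 Privacy as positivity.

Inverting randomized response turns each report into a signed measure on $\mathcal X$, with total mass $1$ and $\ell_1$ norm about $2/\epsilon$. An algorithm protects parity precisely when its output "probabilities" remain nonnegative on products of such measures. A product of $n$ of them can have exponentially large norm, so this is a delicate requirement. The ordinary exponential mechanism fails it even with two outputs (Proposition 4.3).

#### 2.2.2 Replacing translations by differences.

The exponential mechanism translates a score vector once for each record and then applies the softmax function. We replace each translation by the identity plus a small central difference. Central differences are skew-adjoint, and so are their real linear combinations, *whatever the signs of the coefficients*. Signed inputs therefore cause little growth in $L^2$.

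#### 2.2.3 From averages to single points.

We need control at one point, whereas an $L^2$ estimate controls only a random perturbation of that point. Two facts close the gap. A random signed sum of $n$ score vectors has sup norm only $O(\sqrt{n\log m})$. Also, a bounded holomorphic function cannot be much larger at its real maximum than it is on average nearby. The resulting stability bound is still large, but a high-order error expansion overcomes it.

## 3 Related Work

### 3.1 Evaluating Privacy

The row cone, the parity guarantee and the Kronecker cone are due to Lin and Kifer [15]. Their inversion of the randomized response matrix is the idea behind our Lemma 4.2. Describing attackers through secrets and conditional distributions follows Pufferfish [13].

Kairouz, Oh and Viswanath [11] proved that when each party holds one bit, randomized response is optimal among all interactive local protocols. Bun, Nelson and Stemmer [5] showed that local protocols give groups of $k$ individuals privacy of order $\sqrt k\,\epsilon$ for moderate $k$, instead of $k\epsilon$. That guarantee compares two datasets, so every parity-protecting algorithm inherits it.

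In geometric terms, the rows of local protocols lie in a minimal tensor product of cones, and the Kronecker cone is the corresponding maximal tensor product. Aubrun et al. [2] proved that these products differ for non-simplicial cones. Such a difference does not by itself imply any gap in sample size.

### 3.2 Privacy Definitions

Kasiviswanathan et al. [12] characterized local learning by statistical queries. Ullman [20] and Duchi and Rogers [7] proved lower bounds for local selection. Cheu and Ullman [6] showed that exponential lower bounds persist under pan-privacy and robust shuffle privacy. Parity protection also lies between local and central privacy, but we show that it escapes these bounds. We know of no earlier parity-protecting algorithm that does so.

### 3.3 Techniques

We start from the exponential mechanism of McSherry and Talwar [16]. Dividing the analysis into stability and consistency is classical in numerical analysis [14], as is the fact that $L^2$ stability need not give stability in the maximum norm [19]. The new ingredients are the use of a difference scheme to obtain privacy and the stability estimate of Lemma 4.6.

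The applications combine Theorem 4.5 with known ideas: private multiplicative weights [9, 10], probabilistic representations [3], and the Fourier argument for statistical query lower bounds [4].

## 4 Positivity and the Central Difference Mechanism

### 4.1 Positivity on Signed Measures

For $\nu\in\mathbb R^{\mathcal X}$, write $\nu(g)=\sum_z\nu(z)g(z)$, and let $e_z$ be the point mass at $z$. We extend each row multilinearly:
$$f_\omega(\nu_1,\dots,\nu_n)=\sum_{z_1,\dots,z_n}f_\omega(z_1,\dots,z_n)\prod_i\nu_i(z_i).$$
The Kronecker cone of [15] consists of the rows that are nonnegative whenever each $\nu_i$ has the form $pe_z-(1-p)e_{z'}$.

**Definition 4.1 ($R$-positivity).** For $R\ge1$, let $\mathcal N_R=\{\nu:\sum_z\nu(z)=1,\ \|\nu\|_1\le R\}$. An algorithm is *$R$-positive* if $f_\omega(\nu_1,\dots,\nu_n)\ge0$ for all $\omega$ and all $\nu_1,\dots,\nu_n\in\mathcal N_R$.

**Lemma 4.2.** *Let $s\ge2$ and $R_s=1+2(s-1)/(\gamma-1)$, so that $R_s\le 2s/\epsilon$.*

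1. *Every $R_s$-positive algorithm is $(\epsilon,s)$-protecting, and every $(\epsilon,s)$-protecting algorithm is $\epsilon$-differentially private.*
2. *The following are equivalent: $\mathfrak M$ protects parity; all its rows lie in the Kronecker cone; $\mathfrak M$ is $R_2$-positive.*
3. *$R$-positivity is preserved by post-processing, by data-independent random choices, and by running adaptively chosen $R$-positive algorithms on fixed disjoint blocks of records.*

*Proof.* See Appendix A. ∎

Let $q:\mathcal X\to[-1,1]^m$ assign a score to each of $m\ge2$ candidates, and define the softmax function
$$\Phi_a(u)=\frac{e^{u_a}}{\sum_{a'}e^{u_{a'}}}.$$
The exponential mechanism with parameter $\beta$ outputs $a$ with probability $\Phi_a\big(\frac\beta n\sum_iq(z_i)\big)$. For fixed $\beta$, its differential privacy parameter tends to $0$ as $n$ grows. Nevertheless, more data does not make it protect parity.

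**Proposition 4.3.** *Let $\mathcal X=\{-1,1\}$ and $q(z)=(z/2,-z/2)$. If $\beta\ln R>\pi^2/2$, then for all sufficiently large odd $n$ the exponential mechanism is not $R$-positive.*

*Proof.* See Appendix B. ∎

### 4.2 The Mechanism

For $v\in\mathbb R^m$, let $T_vF(u)=F(u+v)$. Given $\lambda,h>0$ and $\nu\in\mathcal N_R$, define the operator
$$Q_\nu=I+\frac\lambda2\sum_z\nu(z)\big(T_{hq(z)}-T_{-hq(z)}\big).$$
All these operators commute.

**Definition 4.4 (Central difference mechanism).** Given $\beta,R\ge1$, put
$$B=\beta R,\qquad K=A_0B^{3/2},\qquad \lambda=\frac1{KR},\qquad h=\frac{BK}{n},$$
where $A_0$ is an absolute constant fixed in Appendix E. The mechanism outputs $a\in[m]$ with probability
$$f_a(z_1,\dots,z_n)=\big(Q_{e_{z_1}}\cdots Q_{e_{z_n}}\Phi_a\big)(0).$$

Each $Q_\nu$ fixes the constant functions, so these numbers sum to $1$. Their defining formula has terms of both signs, and their nonnegativity is part of our main theorem.

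**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds for all $\mathcal X$, $q$, $\beta$ and $R$. If $n\ge CB^{11}\ln(2m)$, then for all $a\in[m]$ and all $\nu_1,\dots,\nu_n\in\mathcal N_R$,*
$$\left|\frac{f_a(\nu_1,\dots,\nu_n)}{\Phi_a\big(\frac\beta n\sum_i\nu_i(q)\big)}-1\right|\le\frac{1000B^2}{n}\le\frac12 .$$
*In particular, Definition 4.4 defines an algorithm, and this algorithm is $R$-positive.*

*Proof.* See Appendix E. ∎

Taking the $\nu_i$ to be point masses gives accuracy on every dataset. Taking them to be distributions gives accuracy on random samples. Taking them to be signed gives privacy, with no failure probability.

### 4.3 Stability and Consistency

The proof rests on two lemmas. In both, $\lambda,h>0$ are arbitrary subject to $\theta:=\lambda R\le1$. The norm $\|\cdot\|$ on $\mathbb C^m$ is the sup norm, and $\mathbb S_w=\{u\in\mathbb C^m:\|\operatorname{Im}u\|<w\}$.

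**Lemma 4.6 (Stability).** *There is an absolute constant $c_0$ with the following property. Let $\sigma\ge1$ and suppose that $\rho:=h\sigma\sqrt{32n\ln(2m)}\le1/8$. If $F$ is holomorphic with $|F|\le1$ on $\mathbb S_{1/2}$, then for all $j\le n$ and $\nu_1,\dots,\nu_j\in\mathcal N_R$,*
$$\sup_{u\in\mathbb R^m}|Q_{\nu_1}\cdots Q_{\nu_j}F(u)|\le\Lambda:=\exp\Big(1+2n\theta^2+\frac{n\theta}\sigma+c_0n\theta\rho\Big).$$

*Proof.* See Appendix C. ∎

The triangle inequality gives only $e^{n\theta}$. The lemma multiplies this exponent by a factor that can be made polynomially small, while the dimension enters only through $\ln(2m)$.

For $\nu_1,\dots,\nu_n\in\mathcal N_R$, put $v_i=\lambda h\,\nu_i(q)$ and $E_i=Q_{\nu_i}-T_{v_i}$. For $J\subseteq[n]$, put $E_J=\prod_{i\in J}E_i$.

**Lemma 4.7 (Consistency).** *Suppose that $|J|=j\ge1$ and $jh\le1/4$. If $F$ is holomorphic near the closed ball of radius $1/2$ around $u\in\mathbb C^m$, then*
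$$|E_JF(u)|\le\Delta_j^{\,j}\sup_{\|u'-u\|\le1/2}|F(u')|,\qquad\text{where }\Delta_j=64\,\theta h^3j^3+16\,\theta^2h^2j^2 .$$

*Proof.* See Appendix D. ∎

## 5 Applications

We state the upper bounds for $R$-positive algorithms. Substituting $R=R_s\le2s/\epsilon$ makes them $(\epsilon,s)$-protecting, and $s=2$ gives protection of parity. Throughout, $0<\alpha<1$.

### 5.1 Selection and Learning

**Corollary 5.1.** *For every $q:\mathcal X\to[-1,1]^m$, there is an $R$-positive algorithm on $n=O\big((R/\alpha)^{11}\ln^{12}(2m)\big)$ records such that, for all $\nu_1,\dots,\nu_n\in\mathcal N_R$ and $\mu=\frac1n\sum_i\nu_i(q)$,*
$$\sum_af_a(\nu_1,\dots,\nu_n)\Big(\max_{a'}\mu_{a'}-\mu_a\Big)\le\alpha .$$
*In particular, its expected score is within $\alpha$ of the best, both on any fixed dataset and for any distribution from which the records are drawn i.i.d.*

*Proof.* See Appendix F. ∎

Hence any class of $m$ hypotheses can be agnostically learned from $\mathrm{poly}(\log m,1/\alpha,1/\epsilon)$ samples while protecting parity. The same is true of anything that pure differential privacy can learn.

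**Corollary 5.2.** *Fix a loss with values in $[0,1]$ and a family of distributions on $\mathcal X$. Suppose that a $1$-differentially private algorithm on $k$ samples has excess risk at most $\alpha$ with probability at least $1/2$, for every distribution in the family. Then an $R$-positive algorithm on $\mathrm{poly}(k,R,1/\alpha)$ samples has expected excess risk at most $3\alpha$ on the same family. The polynomial does not depend on $\mathcal X$.*

*Proof.* See Appendix F. ∎

Conversely, protecting parity implies differential privacy. So the two definitions permit the same classes to be learned with polynomially many samples.

### 5.2 Simulating a Trusted Curator

The next theorem covers arbitrary statistical tasks, since it reproduces the entire output distribution.

**Theorem 5.3.** *Let $|\mathcal X|\ge2$, and let $\mathcal A$ be a $(1,\delta)$-differentially private algorithm on $k$ records. There is an $R$-positive algorithm $\mathfrak M$ on $n=\mathrm{poly}(k,\log|\mathcal X|,R,1/\alpha)$ records such that, for every distribution $P$ on $\mathcal X$,*
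$$d_{TV}\big(\mathfrak M(P^n),\mathcal A(P^k)\big)\le\alpha+k\delta .$$

*Proof.* See Appendix G. ∎

Some polynomial loss is unavoidable. Distinguishing coins of bias $1/3$ and $2/3$ takes $O(1/\epsilon)$ samples under differential privacy. It takes $\Omega(1/\epsilon^2)$ samples when parity is protected, because each randomized response contributes only $O(\epsilon^2)$ to the Kullback–Leibler divergence.

### 5.3 FRAPP and Its Approximation Cone

Let $\mathcal L_\gamma$ be the closed convex cone generated by the product rows $\prod_ig_i(z_i)$, where $g_i>0$ and $\max g_i\le\gamma\min g_i$. It contains the row cone of $\gamma$-FRAPP. It also contains the rows of every interactive $\epsilon$-local protocol, since transcript probabilities factor over the individuals.

Let $\mathcal X=\{0,1\}^d\times\{0,1\}$. For $a\in\{0,1\}^d$, let $P_a$ be the distribution of $(x,\ a\cdot x\bmod2)$ with $x$ uniform. The standard statistical query argument [4, 12] applies directly to $\mathcal L_\gamma$.

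**Proposition 5.4.** *Suppose that all rows of $\mathfrak M$ lie in $\mathcal L_\gamma$, and that $\mathfrak M(P_a^n)=a$ with probability at least $1/2$ for every $a$. Then $16n^3(\gamma-1)^2+1\ge2^d/3$.*

*Proof.* See Appendix H. ∎

By Corollary 5.1, an algorithm with rows in the Kronecker cone solves the same problem with $O(d^{12}/\epsilon^{11})$ samples. Measured by sample size, the approximation cone is therefore exponentially far from the row cone.

The class MASKED-PARITY of [12] has $2^{O(d)}$ members, so it too can be learned with polynomially many samples while protecting parity. No superpolynomial lower bound for either class can follow from that guarantee alone. What determines the cost is the size of the secrets.

**Corollary 5.5.** *Let $16\le s\le2^d$. The number of samples needed to PAC learn parity functions on $d$ bits, with error below $1/4$ and success probability $1/2$, by an $(\epsilon,s)$-protecting algorithm is*
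$$\Omega\big((s/\epsilon^2)^{1/3}\big)\qquad\text{and}\qquad O\big((s/\epsilon)^{11}d^{12}\big).$$

*Proof.* See Appendix H. ∎

Thus, for constant $\epsilon$, polynomially many samples suffice exactly when each secret has $O(\log d)$ bits.

### 5.4 Polynomial Approximation

Approximating the maximum of the $m$ coordinates on the cube requires degree $\Omega(\sqrt m)$ [17]. Our construction shows that the $\ell_1$ ball behaves very differently.

**Corollary 5.6.** *For any $N$, the maximum of $m$ linear functionals of norm at most $1$ on $\ell_1^N$ can be approximated within $\alpha$, uniformly on the unit ball, by a polynomial of degree $O(\alpha^{-11}\ln^{12}(2m))$.*

*Proof.* See Appendix F. ∎

## 6 Conclusions

The guarantee that characterizes randomized response can be given for every binary secret at once, while retaining the statistical power of central differential privacy up to polynomial factors. The exponential cost of local privacy therefore has a different source. It appears when the protected secrets are comparable in length to the records themselves.

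Several questions remain. The exponent $11$ in Theorem 4.5 is unlikely to be optimal. We do not know whether the mechanism can be sampled efficiently. We also do not know whether the dependence on $\log|\mathcal X|$ in Theorem 5.3 is needed when $\delta=0$.

## A Proof of Lemma 4.2

We first note that, with $\tau=(R-1)/2$,
$$\mathcal N_R=\operatorname{conv}\{(1+\tau)e_z-\tau e_{z'}:z,z'\in\mathcal X\}.\tag{1}$$
The inclusion $\supseteq$ is clear. Conversely, any $\nu\in\mathcal N_R$ equals $(1+\tau')P-\tau'P'$ for distributions $P,P'$ and some $0\le\tau'\le\tau$. Adding $(\tau-\tau')P'$ to both terms gives such a representation with $\tau'=\tau$. Now average over $z\sim P$ and $z'\sim P'$.

**Part 1.** The transition matrix $W$ of randomized response is symmetric. Its inverse has diagonal entries $(\gamma+s-2)/(\gamma-1)$ and off-diagonal entries $-1/(\gamma-1)$. Each column of $W^{-1}$ thus has sum $1$ and $\ell_1$ norm $R_s$. Given the $P_{i,b}$, put
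$$\nu_{i,y}=\sum_bW^{-1}(b,y)P_{i,b}\in\mathcal N_{R_s}.$$
On input $(y_1,\dots,y_n)$, let $\mathcal A$ output $\omega$ with probability $f_\omega(\nu_{1,y_1},\dots,\nu_{n,y_n})$. These numbers are nonnegative by hypothesis. They sum to $1$ because each $\nu_{i,y}$ has total mass $1$. Since $\sum_yW(y,b)\nu_{i,y}=P_{i,b}$, multilinearity shows that $\mathcal A$ satisfies Definition 2.1.

For differential privacy, choose point masses $P_{i,b}$ so that two given neighboring datasets correspond to secret vectors that differ in one position. Then use the fact that randomized response is $\epsilon$-differentially private.

**Part 2.** Suppose $\mathfrak M$ protects parity, and take $P_{i,1}=e_{z_i}$ and $P_{i,2}=e_{z_i'}$. Since $W^{\otimes n}$ is invertible, the transition probabilities of $\mathcal A$ must be given by the formula in Part 1. Their nonnegativity at $y=(1,\dots,1)$ is the Kronecker constraint for these pairs, because
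$$\nu_{i,1}=\frac{pe_{z_i}-(1-p)e_{z_i'}}{2p-1}.$$
These measures are the generators in (1) for $R=R_2$. So the Kronecker constraints imply $R_2$-positivity, and Part 1 completes the cycle.

**Part 3.** Post-processing and random choices form nonnegative combinations of rows. For an adaptive run on disjoint blocks, the row of a sequence of outputs is a product of rows in disjoint sets of variables. Its multilinear extension is the product of their extensions. ∎

## B Proof of Proposition 4.3

The measure on $\{-1,1\}$ with total mass $1$ and mean $\pm R$ lies in $\mathcal N_R$. If the mechanism is $R$-positive, the multilinear polynomial representing its first row therefore takes values in $[0,1]$ on $\{-R,R\}^n$. Its coefficient $c$ of $z_1\cdots z_n$ then satisfies $|c|\le R^{-n}$.

Apply the identity
$$\frac1{1+e^{-x}}=\frac12+\int_0^\infty\frac{\sin(tx)}{\sinh(\pi t)}\,dt$$
with $x=\frac\beta n\sum_iz_i$. For odd $n$ and $b=\pi n/\beta$, it gives
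$$c=\pm\frac n\beta\int_0^\infty\frac{\sin^nt}{\sinh(bt)}\,dt .$$
Pair each interval $[2\ell\pi,(2\ell+1)\pi]$ with the next one. Every pair contributes a nonnegative amount, and the first contributes at least $(1-e^{-\pi b})\int_0^\pi\sin^nt/\sinh(bt)\,dt$. Restricting to $|t-\pi/2|\le n^{-1/2}$ yields
$$|c|\ge\exp\big(-\pi^2n/(2\beta)-O(\sqrt n)\big).$$
This exceeds $R^{-n}$ for large $n$. ∎

## C Proof of Lemma 4.6

The operator $Q_\nu$ is affine in $\nu$. By (1), we may assume that $\nu_i=(1+\tau)e_{z_i}-\tau e_{z_i'}$ with $1+2\tau=R$.

Put $G=Q_{\nu_1}\cdots Q_{\nu_j}F$. All translations are real, so $G$ is holomorphic on $\mathbb S_{1/2}$, and there
$$|G|\le(1+\theta)^n\le e^{n\theta}.\tag{2}$$
Let $M=\sup_{\mathbb R^m}|G|$, which is finite. We may assume that $M\ge1$.

For $x=(x_1,x_1',\dots,x_j,x_j')\in\mathbb R^{2j}$, define
$$\xi(x)=h\sum_{i=1}^j\big(x_i\,q(z_i)+x_i'\,q(z_i')\big)\in\mathbb R^m .$$
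Let $\xi=\xi(x)$, where the coordinates of $x$ are independent with Laplace density proportional to $e^{-|\cdot|/\sigma}$.

**Step 1: Bound $G$ on average.** We claim that for all $u\in\mathbb R^m$ and $t\ge1$,
$$\mathbb E\,|G(u+t\xi)|^2\le\Lambda_0^2,\qquad\text{where }\Lambda_0=\exp(n\theta/\sigma+2n\theta^2).\tag{3}$$

Let $\psi$ be the Laplace density with scale $t\sigma$. Consider the operator $\mathsf Dg(y)=\frac12\big(g(y+1)-g(y-1)\big)$ on $L^2(\psi)$. Since $|\ln\psi(y+1)-\ln\psi(y)|\le1/\sigma\le1$, we have $\|\mathsf D\|\le e^{1/2}<2$ and
$$|\psi(y)-\psi(y+1)|\le2\sinh\Big(\frac1{2\sigma}\Big)\sqrt{\psi(y)\psi(y+1)} .$$
A change of variables gives
$$\operatorname{Re}\langle\mathsf Dg,g\rangle=\frac12\operatorname{Re}\int g(y+1)\overline{g(y)}\,\big(\psi(y)-\psi(y+1)\big)\,dy .$$
By Cauchy–Schwarz, its absolute value is at most $\sinh(1/(2\sigma))\|g\|^2\le\|g\|^2/\sigma$.

On $L^2(\psi^{\otimes2j})$, let $L_i=(1+\tau)\mathsf D_{x_i}-\tau\mathsf D_{x_i'}$, where the subscript names the variable on which $\mathsf D$ acts. The two bounds above give
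$$\|(I+\lambda L_i)g\|^2=\|g\|^2+2\lambda\operatorname{Re}\langle L_ig,g\rangle+\lambda^2\|L_ig\|^2\le\Big(1+\frac{2\theta}\sigma+4\theta^2\Big)\|g\|^2 .$$
Now let $H(x)=F(u+\xi(x))$, so that $|H|\le1$. Increasing $x_i$ by $1$ translates the argument of $F$ by $hq(z_i)$, and similarly for $x_i'$. Hence
$$G(u+\xi(x))=\Big(\prod_{i=1}^j(I+\lambda L_i)H\Big)(x).$$
Under $\psi^{\otimes2j}$, the vector $\xi(x)$ has the distribution of $t\xi$. This proves (3).

**Step 2: Show that the perturbation is small.** Condition on the absolute values of the coordinates of $x$. Each coordinate of $\xi$ is then a sum with independent uniform signs, and its coefficient vector has Euclidean norm at most $h\|x\|_2$. The standard bound on the maximum of $2m$ subgaussian variables gives
$$\mathbb E\|\xi\|\le h\sqrt{2\ln(2m)}\ \mathbb E\|x\|_2\le h\sqrt{2\ln(2m)}\sqrt{4n\sigma^2}=\rho/2 .$$
Thus the event $\mathcal E=\{\|\xi\|\le\rho\}$ has probability at least $1/2$. By (3) and Jensen's inequality, for all real $u$ and $t\ge1$,
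$$\mathbb E\big[\ln|G(u+t\xi)|\ \big|\ \mathcal E\big]\le\tfrac12\ln(2\Lambda_0^2)\le\ln\Lambda_0+1.\tag{4}$$

**Step 3: Bound $G$ near the real subspace.** Let $u,y\in\mathbb R^m$ with $0<\|y\|\le1/4$. On the strip $0\le\operatorname{Im}\zeta\le1/4$, the function $\zeta\mapsto G(u+\zeta y/\|y\|)$ is bounded and holomorphic. It is bounded by $M$ on the lower edge and, by (2), by $e^{n\theta}$ on the upper edge. The three-lines theorem and $M\ge1$ give
$$|G(u+iy)|\le M^{1-4\|y\|}e^{4n\theta\|y\|}\le Me^{4n\theta\|y\|}.\tag{5}$$

**Step 4: Pass from the average to the supremum.** Let $\Omega=\{\zeta\in\mathbb C:|\zeta|<2\}\setminus[1,2)$. Let $\mu$ be harmonic measure on $\partial\Omega$ as seen from $0$. The slit has measure $\kappa=\mu([1,2))$, which is a positive absolute constant. For any $\varphi$ holomorphic near the closed disc $|\zeta|\le2$, subharmonicity of $\ln|\varphi|$ gives
$$\ln|\varphi(0)|\le\int\ln|\varphi|\,d\mu$$
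(see [18, Chapter 4]).

Fix a real $u$ and a value of $\xi$ in $\mathcal E$, and take $\varphi(\zeta)=G(u+\zeta\xi)$. On the closed disc, $\|\operatorname{Im}(\zeta\xi)\|\le2\rho\le1/4$. So $\varphi$ is holomorphic near the disc, and (5) bounds it there by $Me^{8n\theta\rho}$. Therefore
$$\ln|G(u)|\le\int_{[1,2)}\ln|G(u+t\xi)|\,d\mu(t)+(1-\kappa)(\ln M+8n\theta\rho).$$
Take the expectation conditional on $\mathcal E$. The integrand is bounded above, so we may exchange the two integrals and apply (4). Then take the supremum over $u$, to obtain
$$\ln M\le\kappa(\ln\Lambda_0+1)+(1-\kappa)\ln M+8n\theta\rho .$$
Rearranging proves the lemma with $c_0=8/\kappa$. ∎

## D Proof of Lemma 4.7

Write $\partial_x$ for the derivative in direction $x$. Taylor's formula gives
$$\frac{T_x-T_{-x}}2-\partial_x=\frac14\int_{-1}^1(1-|t|)^2\,T_{tx}\partial_x^3\,dt,\qquad T_x-I-\partial_x=\int_0^1(1-t)\,T_{tx}\partial_x^2\,dt .$$
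The weights in these integrals have total mass $1/6$ and $1/2$. Since $\lambda\sum_z\nu_i(z)\partial_{hq(z)}=\partial_{v_i}$, we have
$$E_i=\lambda\sum_z\nu_i(z)\Big(\frac{T_{hq(z)}-T_{-hq(z)}}2-\partial_{hq(z)}\Big)-\big(T_{v_i}-I-\partial_{v_i}\big).$$
Here $\lambda\|\nu_i\|_1\le\theta$, $\|hq(z)\|\le h$ and $\|v_i\|\le\theta h\le h$.

Cauchy's estimate bounds $|\partial_x^\ell F|$ at a point by $\ell!\,(\|x\|/\eta)^\ell$ times the supremum of $|F|$ on the ball of radius $\eta$ around that point. Consequently,
$$|E_iF(u)|\le\Big(\frac{\theta h^3}{\eta^3}+\frac{\theta^2h^2}{\eta^2}\Big)\sup_{\|u'-u\|\le\eta+h}|F(u')| .$$
Apply this once for each $i\in J$, with $\eta=1/(4j)$. The total radius used is $j(\eta+h)\le1/2$. ∎

## E Proof of Theorem 4.5

Since $Q_\nu=\sum_z\nu(z)Q_{e_z}$ whenever $\nu$ has total mass $1$, we have
$$f_a(\nu_1,\dots,\nu_n)=(Q_{\nu_1}\cdots Q_{\nu_n}\Phi_a)(0).$$
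The parameters satisfy $\theta=1/K$, $n\theta h=B$ and $n\lambda h=\beta$. Put
$$u^*=\sum_iv_i=\frac\beta n\sum_i\nu_i(q),$$
so that $\|u^*\|\le B$.

**Step 1: Bound the softmax function.** On $\mathbb S_1$,
$$\operatorname{Re}\sum_{a'}e^{u_{a'}}\ge\cos(1)\sum_{a'}e^{\operatorname{Re}u_{a'}}\ge\frac12\sum_{a'}e^{\operatorname{Re}u_{a'}} .$$
So $\Phi_a$ is holomorphic on $\mathbb S_1$, and $|\Phi_a(u)|\le2\Phi_a(\operatorname{Re}u)\le2$ there. It follows that
$$|\Phi_a(u)|\le2e^2\Phi_a(u^*)\le15\,\Phi_a(u^*)\quad\text{whenever }\|u-u^*\|<1.\tag{6}$$
We also have $\Phi_a(u^*)\ge e^{-2B}/m$.

**Step 2: Choose the parameters.** Set
$$A_0=400(3+c_0),\qquad C=32A_0^6,\qquad\sigma=K,\qquad r=\Big\lfloor\frac n{100A_0B^3}\Big\rfloor .$$
The hypothesis on $n$ says that $n\ge32B^2K^6\ln(2m)$. Hence
$$\rho=BK^2\sqrt{32\ln(2m)/n}\le1/K\le1/8,$$
and Lemma 4.6 applies. The hypothesis also gives
$$r\ge\frac n{200A_0B^3}\qquad\text{and}\qquad1+2B+\ln(2m)\le\frac r2 .$$
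The stability constant therefore satisfies
$$\ln\Lambda\le1+\frac{(3+c_0)n}{K^2}=1+\frac n{400A_0B^3}\le1+\frac r2.\tag{7}$$

Since $h=A_0B^{5/2}/n$, we have $rh\le1/(100\sqrt B)$. Thus Lemma 4.7 applies for all $j\le r$. Using $\binom nj\le(3n/j)^j$, we get
$$\binom nj\Delta_j^{\,j}\le\eta_j^{\,j},\qquad\text{where }\eta_j=192Bh^2j^2+\frac{48B^2j}n .\tag{8}$$
For $1\le j\le r$,
$$\eta_j\le\eta_r\le0.0192+\frac{0.48}{A_0}<e^{-3}\qquad\text{and}\qquad\eta_j\le j^2\eta_1 .$$
Moreover,
$$\eta_1=\frac{192A_0^2B^6}{n^2}+\frac{48B^2}n\le\frac{49B^2}n .$$

**Step 3: Expand to order $r$.** Substitute $Q_{\nu_i}=T_{v_i}+E_i$ for $i=1,2,\dots$ in turn, and stop expanding a term as soon as it contains $r$ of the operators $E_i$. This gives the identity
$$\prod_{i=1}^nQ_{\nu_i}=\sum_{|J|<r}E_J\prod_{i\notin J}T_{v_i}\ +\ \sum_{|J|=r}E_J\prod_{\substack{i<\max J\\ i\notin J}}T_{v_i}\prod_{i>\max J}Q_{\nu_i}.\tag{9}$$
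Apply both sides to $\Phi_a$ and evaluate at $0$. The term $J=\emptyset$ equals $\Phi_a(u^*)$.

**Step 4: Bound the terms with $1\le|J|<r$.** Such a term is $E_J\Phi_a$ evaluated at $u^*-\sum_{i\in J}v_i$. This point lies within $|J|h\le1/4$ of $u^*$. By Lemma 4.7, (6) and (8), the sum of the absolute values of these terms, divided by $\Phi_a(u^*)$, is at most
$$15\sum_{j=1}^{r-1}\eta_j^{\,j}\le15\,\eta_1\sum_{j\ge1}j^2e^{-3(j-1)}\le20\,\eta_1\le\frac{980B^2}n .$$

**Step 5: Bound the terms with $|J|=r$.** The function $E_J\Phi_a$ is holomorphic on $\mathbb S_{1/2}$. By Lemma 4.7 and Step 1, it is bounded there by $2\Delta_r^{\,r}$. The operators in (9) commute, so the term indexed by $J$ is the value of
$$\Big(\prod_{i>\max J}Q_{\nu_i}\Big)(E_J\Phi_a)$$
at a real point. Lemma 4.6 bounds it by $2\Lambda\Delta_r^{\,r}$. By (7) and (8), the sum of the absolute values of these terms, divided by $\Phi_a(u^*)$, is at most
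$$2me^{2B}\Lambda\,\eta_r^{\,r}\le\exp\Big(\ln(2m)+2B+1+\frac r2-3r\Big)\le e^{-2r}\le\frac1{r^2}\le\frac{B^2}n .$$
The last inequality uses $r\ge n/(200A_0B^3)$ and $n\ge4\cdot10^4A_0^2B^4$.

Steps 4 and 5 bound the relative error by $1000B^2/n$, which is at most $1/2$ by the choice of $C$. In particular, every $f_a(\nu_1,\dots,\nu_n)$ is positive. ∎

## F Proofs of Corollaries 5.1, 5.2 and 5.6

**Corollary 5.1.** Apply Theorem 4.5 with $\beta=2\ln(2m)/\alpha$. The entropy of the distribution $\Phi(\beta\mu)$ equals
$$\ln\sum_ae^{\beta\mu_a}-\beta\sum_a\Phi_a(\beta\mu)\mu_a,$$
and it is at most $\ln m$. Hence
$$\sum_a\Phi_a(\beta\mu)\Big(\max_{a'}\mu_{a'}-\mu_a\Big)\le\frac{\ln m}\beta .$$
All summands are nonnegative and $f_a\le\frac32\Phi_a(\beta\mu)$. So the sum in the corollary is at most $3\ln m/(2\beta)\le\alpha$. ∎

**Corollary 5.2.** We use the argument of [3]. Run the given learner on a fixed dataset that is unrelated to the input. By group privacy, for every distribution in the family, its output has excess risk at most $\alpha$ with probability at least $e^{-k}/2$.

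Make $m=\max\{2,\lceil2e^k\ln(1/\alpha)\rceil\}$ independent runs. Except with probability $\alpha$, one of the resulting hypotheses has excess risk at most $\alpha$. Select among them by Corollary 5.1, using the negative loss as the score. The expected excess risk is at most $3\alpha$, and the algorithm is $R$-positive by Lemma 4.2. ∎

**Corollary 5.6.** Let $\mathcal X=\{0,1,\dots,N\}$. Let $q_a(z)$ be the $z$-th coefficient of the $a$-th functional for $z\ge1$, and let $q(0)=0$. A point $x$ of the unit ball defines $\nu\in\mathcal N_3$ by $\nu(z)=x_z$ for $z\ge1$ and $\nu(0)=1-\sum_zx_z$. By Corollary 5.1, the polynomial $\sum_af_a(\nu,\dots,\nu)\,\nu(q_a)$ in $x$ has the required accuracy. Its degree is at most $n+1$. ∎

## G Proof of Theorem 5.3

**Step 1: Reduce the task to matching averages.** A *context* $c$ consists of a position $i\in[k]$ and values for the other $k-1$ records. Write $\mathcal A_{c,z}$ for the output distribution of $\mathcal A$ when $z$ is placed in position $i$. Fix $z_0\in\mathcal X$ and define
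$$g_{c,\omega}(z)=\min\Big\{1,\ \frac{\mathcal A_{c,z}(\omega)}{e\,\mathcal A_{c,z_0}(\omega)}\Big\}\in[0,1],$$
with $g_{c,\omega}=0$ when the denominator vanishes. Then
$$\mathcal A_{c,z}(\omega)=e\,\mathcal A_{c,z_0}(\omega)\,g_{c,\omega}(z)+\big(\mathcal A_{c,z}(\omega)-e\,\mathcal A_{c,z_0}(\omega)\big)_+ .$$
By differential privacy, the last term sums over $\omega$ to at most $\delta$.

For distributions $P,P'$ on $\mathcal X$, define
$$d(P,P')=\max_c\ \mathbb E_{\omega\sim\mathcal A_{c,z_0}}\big|P(g_{c,\omega})-P'(g_{c,\omega})\big| .$$
In any fixed context, drawing the remaining record from $P'$ instead of $P$ changes the output by at most $\frac e2d(P,P')+\delta$ in total variation. Replacing the $k$ records one at a time gives
$$d_{TV}\big(\mathcal A(P^k),\mathcal A(P'^{\,k})\big)\le k\Big(\frac e2\,d(P,P')+\delta\Big).\tag{10}$$

**Step 2: Define the algorithm.** Let $\eta=\alpha/(3k)$ and $T=\lceil2\ln|\mathcal X|/\eta^2\rceil$, and let $P_1$ be uniform on $\mathcal X$. In round $t=1,\dots,T$, do the following.

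1. For each context $c$, draw $\omega_c\sim\mathcal A_{c,z_0}$. Form the $m=2k|\mathcal X|^{k-1}$ score functions $\pm\big(g_{c,\omega_c}-P_t(g_{c,\omega_c})\big)$, which take values in $[-1,1]$.
2. Select one of them, $\phi_t$, by applying Corollary 5.1 with accuracy $\eta$ to a fresh block of records.
3. Set $P_{t+1}(z)\propto P_t(z)e^{\eta\phi_t(z)}$.

Finally, choose $t\in[T]$ uniformly and run $\mathcal A$ on $k$ synthetic records drawn from $P_t$.

This algorithm is $R$-positive by Lemma 4.2. It uses $T\cdot O\big((R/\eta)^{11}\ln^{12}(2m)\big)$ records, which is polynomial as claimed.

**Step 3: Bound the error.** Since $P_t(\phi_t)=0$, Hoeffding's lemma gives
$$\mathrm{KL}(P\|P_{t+1})-\mathrm{KL}(P\|P_t)=-\eta P(\phi_t)+\ln P_t(e^{\eta\phi_t})\le-\eta P(\phi_t)+\frac{\eta^2}2 .$$
Summing over $t$ and using $\mathrm{KL}(P\|P_1)\le\ln|\mathcal X|$, we obtain $\frac1T\sum_tP(\phi_t)\le\eta$.

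Conditional on the earlier rounds, the expected value of the best score available in round $t$ is
$$\mathbb E\max_c\big|P(g_{c,\omega_c})-P_t(g_{c,\omega_c})\big|\ge d(P,P_t).$$
Corollary 5.1 therefore gives $\mathbb E\,P(\phi_t)\ge\mathbb E\,d(P,P_t)-\eta$. Hence $\frac1T\sum_t\mathbb E\,d(P,P_t)\le2\eta$. By (10) and the convexity of total variation distance, the final error is at most $k(e\eta+\delta)\le\alpha+k\delta$. ∎

## H Proofs of Proposition 5.4 and Corollary 5.5

**Proposition 5.4.** Let $U$ be uniform on $\mathcal X$, and let $\chi_a(x,y)=(-1)^{a\cdot x+y}$. Then $P_a=(1+\chi_a)U$. The functions $\chi_a$ are orthonormal in $L^2(U)$ and orthogonal to the constants.

The normalized generators of $\mathcal L_\gamma$ form a compact set. By Carathéodory's theorem, each row is a finite sum of terms $c_j\prod_ig_{j,i}(z_i)$ with $c_j\ge0$ and $U(g_{j,i})=1$. Label each term by the output of its row. Evaluating on $U^n$ shows that the $c_j$, over all rows, sum to $1$.

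We have $|g_{j,i}-1|\le\gamma-1$, so Bessel's inequality gives
$$\sum_a\big(P_a(g_{j,i})-1\big)^2\le(\gamma-1)^2 .$$
For fixed $j$, at most $16n^3(\gamma-1)^2$ values of $a$ therefore satisfy $|P_a(g_{j,i})-1|>1/(4n)$ for some $i$. Every other $a$ has $\prod_iP_a(g_{j,i})\ge3/4$, and the label of the term is correct for at most one $a$. The error probability, averaged over $a$, is thus at least
$$\frac34\Big(1-\frac{16n^3(\gamma-1)^2+1}{2^d}\Big).$$
This is at most $1/2$ by hypothesis, and the claim follows. ∎

**Corollary 5.5.** For the upper bound, apply Corollary 5.1 to the $2^d$ parity functions, with $R=R_s$, $\alpha=1/8$ and score equal to minus the zero-one loss. Then use Markov's inequality.

For the lower bound, let $d'=\lfloor\log_2s\rfloor-1$. Restrict the learner to examples whose last $d-d'$ attributes are zero. There are $2^{d'+1}\le s$ such labeled records. Choose the $P_{i,b}$ in Definition 2.1 to be point masses that cover all of them. On this subdomain the learner is a post-processing of randomized response, so its rows lie in $\mathcal L_\gamma$.

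Under the uniform distribution on the subdomain's examples, a hypothesis with error below $1/4$ determines the target parity on $d'$ bits. Now apply Proposition 5.4, using $2^{d'}\ge s/4\ge4$ and $\gamma-1\le2\epsilon$. ∎
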